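# Model-Robust Borrowing from Small Regions: A Logarithmic Sample Size Threshold for Logistic Working Models

Claude

*Autonomous unpublished manuscript*

## Summary

In a multi-regional clinical trial, a regional treatment effect can be estimated more precisely if some coefficients of a working regression model are shared with other regions, even when the model is wrong. Existing theory for this approach keeps the number of regions fixed and lets each of them grow. We ask how large a region must be to lend information in this way. We consider binary outcomes, 1:1 randomization, bounded covariates, and a main-effects logistic working model with region-specific intercepts.

Suppose that the treatment coefficient is nonzero and that some continuous covariate has a nonzero coefficient. With $n_0$ patients in the target region and $n$ in each of $k$ others, the minimax mean squared error for a shared treatment coefficient is of order $\min\{1/n_0,\ 1/(kn)+e^{-\Theta(n)}\}$. In particular, no estimator is consistent when the regional sample sizes are fixed, so conditional logistic regression has no model-robust counterpart.

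For the marginal regional effect, near a correctly specified law, the other regions give no first-order minimax gain if $n=o(\log n_0)$, however many there are. They give a strict gain if $n\ge C\log n_0$ and $kn/n_0\to\infty$. We also construct an estimator with an oracle property when every regional sample size exceeds a constant times the logarithm of the total, provided the null interactions are known or the others are bounded away from zero by a known margin.

## 1 Introduction

A regulator reviewing a multi-regional clinical trial (MRCT) is mainly interested in the treatment effect in its own population. Zhang, Shao, Zhang and Liu (2026) estimate this effect by g-computation (GC) from a working model in which region interacts with treatment and covariates. Interactions found to be null are removed, and the corresponding coefficients are then estimated from several regions. The working model need not be correct. Its coefficients are defined as limits of maximum likelihood estimators (MLEs), as in White (1982), and an interaction is null when two such limits agree.

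That theory treats every region as large. In practice many are small. In the HIV trial analyzed by Zhang et al., about 180 participants outside the United States were spread over ten countries, which were merged for the analysis. Merging regions with different baseline risks generally changes the coefficients of a logistic model. Keeping them separate introduces one intercept per region, and hence the incidental parameter problem of Neyman and Scott (1948).

For a correctly specified logistic model, conditioning removes the intercepts and two patients per region suffice (Andersen, 1970; Breslow, 1981). The unconditional MLE generally has bias of order $1/n$. Analytical and jackknife corrections remove further powers of $1/n$ (Hahn and Newey, 2004; Bonhomme, Jochmans and Weidner, 2024), and Dhaene and Weidner (2023) study corrections of unbounded order under a correct likelihood.

The closest impossibility results also come from panel data. Chamberlain (2010) shows that identification can fail in two-period binary response models with non-logistic errors. Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) obtain bounds on average effects that shrink exponentially with the panel length. Those average effects vary with the unobserved intercept, whereas our parameter is the same in every region. Chakraborty and Maity (2026) study the cost of not knowing which data sources are similar. The obstacle found here is present even when the similarity is exact and known.

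In this article, we show that model-robust borrowing through a logistic working model has a logarithmic sample size threshold, under the conditions of Section 2. The lower bound exhibits collections of regions that have different shared coefficients and generate identically distributed data. It uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The new difficulty is that each prior must lie on a single level set of the parameter. The upper bound estimates a Taylor polynomial without bias, an idea familiar from Robins et al. (2008) and Koltchinskii and Li (2023). Here the degree of the polynomial is proportional to the sample size.

Section 2 gives the estimator and the main results. Section 3 illustrates the role of the assumptions, and Section 4 discusses what remains open. Proofs are in the appendix.

## 2 Methodology

Region $r\in\{0,\dots,k\}$ contributes $n_r$ independent copies of $O=(A,W,Y)$ with law $P_r$, independently of the other regions. Here $A\in\{0,1\}$ is treatment, $W\in\mathbb R^p$ is a vector of baseline covariates, and $Y\in\{0,1\}$ is the outcome. The dimension $p\ge1$ is fixed. Write $x(a,w)=(1,a,w')'$, $X=x(A,W)$ and $h(z)=1/(1+e^{-z})$.

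Call a law *randomized* if $A$ is Bernoulli$(1/2)$ and independent of $W$. For a constant $K$, let $\mathcal P_K$ contain the randomized laws with
$$
|W|\le K,\qquad E(XX')\succeq K^{-1}\mathbf I,\qquad K^{-1}\le P(Y=1\mid A,W)\le 1-K^{-1}.
$$
No regression model is assumed. The working coefficient $\beta(P)=(\alpha,\tau,\gamma')'$ is the solution of
$$
E_P\,\psi_\beta(O)=0,\qquad \psi_\beta(O)=X\{Y-h(X'\beta)\},
$$
and we write $\theta(P)=(\tau,\gamma')'$. This is the model of Zhang et al. (2026) without the optional treatment-by-covariate terms. Their interactions with region are the components of $\beta(P_r)-\beta(P_0)$.

Let $H(P)=E_P[XX'\dot h\{X'\beta(P)\}]$. The local MLE has influence function $\phi_P=H(P)^{-1}\psi_{\beta(P)}$, with covariance matrix $V(P)$.

The marginal regional effect is $\delta=g(\mu_1)-g(\mu_0)$, where $\mu_a=E_{P_0}(Y\mid A=a)$ and $g$ has a continuous positive derivative on $(0,1)$. With $h_a(W)=h\{x(a,W)'\beta(P_0)\}$, the local GC estimator $\widehat\delta^{\,\rm loc}$ has the usual influence function
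$$
\chi=\sum_{a=0}^1(2a-1)\dot g(\mu_a)\big[2I(A=a)\{Y-h_a(W)\}+h_a(W)-\mu_a\big].
$$

Our lower bounds hold in every neighborhood of a reference law $P^*\in\mathcal P_K$, with coefficients $\beta^*=(\alpha^*,\theta^*)$ and covariate law $F^*$. For $0<\eta\le1/2$, let $\mathcal N_\eta$ contain the randomized laws with $|dP/dP^*-1|\le\eta$. Then $\mathcal N_\eta\subset\mathcal P_{3K}$.

**Condition C.** We have $\tau^*\ne0$ and $\gamma_1^*\neq0$. Moreover, $F^*$ dominates a positive multiple of a product law $F_\circ$ under which $W_1$ is uniform on an interval and the remaining covariates, if any, have a nonsingular covariance matrix.

Thus only one covariate needs to be continuous.

**Theorem 1.** *Let $P^*$ satisfy Condition C and let $0<\eta\le1/2$. There is a constant $C$ with the following property. For all $n\ge1$, $M\ge2$ and $\theta_1,\dots,\theta_M$ with $|\theta_m-\theta^*|\le e^{-CMn}$, there are finitely supported priors $\Pi_m$ on $\{P\in\mathcal N_\eta:\theta(P)=\theta_m\}$ such that*
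$$
\int P^{\otimes n}\,d\Pi_1(P)=\dots=\int P^{\otimes n}\,d\Pi_M(P).
$$

Draw the regional laws independently from $\Pi_m$. Every interaction other than the main effect of region is then null, and the shared coefficient is $\theta_m$. Yet the distribution of the data does not depend on $m$. For fixed $n$, therefore, no estimator of $\theta$ is consistent as $k\to\infty$ along every sequence of laws in $\mathcal N_\eta$ that share $\theta$. If $P^*$ follows the logistic model, the proof shows that arbitrarily slight misspecification is enough for this conclusion.

We next construct an estimator whose bias is also exponentially small. Regard the score $\beta\mapsto\psi_\beta(O)$ as a random function with mean $f_P$, and let $T$ map a function to its zero, so that $\beta(P)=T(f_P)$. Split a region into two halves whose sizes differ by at most one.

1. From the *pilot* half, compute the average score function $\widehat f$.
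2. Let $T_J$ be the Taylor polynomial of $T$ at $\widehat f$ of degree $J=\lfloor c_0m\rfloor$. Here $m$ is the size of the other half and $c_0$ is a small constant.
3. From the other half, compute the U-statistic $\widetilde\beta$ that is unbiased for $T_J(f_P)$.

If $\widehat f$ is not close to any $f_P$ with $P\in\mathcal P_K$, set $\widetilde\beta=0$. The appendix gives the precise definition.

**Lemma 1.** *There are constants $c_0,c,C>0$, depending only on $K$ and $p$, such that for every $P\in\mathcal P_K$,*
$$
|E\widetilde\beta-\beta(P)|\le Ce^{-cm},\qquad E|\widetilde\beta-\beta(P)|^2\le C/m.
$$
*Moreover, on an event $G$ determined by the pilot half, with $P(G^c)\le Ce^{-cm}$, the remainder $R=\widetilde\beta-\beta(P)-m^{-1}\sum_i\phi_P(O_i)$ satisfies*
$$
|E(R\mid\text{pilot})|\le Ce^{-cm},\qquad E(|R|^2\mid\text{pilot})\le C/m^2 .
$$

To combine regions, let $S_r$ be a set of coordinates on which $\beta(P_r)=\beta(P_0)$, with $S_0$ containing all coordinates. For a covariance matrix $V$, let $V^{[S]}$ have $(V_{SS})^{-1}$ as its $S\times S$ block and zeros elsewhere.

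Use each half of each region once as the pilot. This gives statistics $\widetilde\beta_{r\ell}$ based on $m_{r\ell}$ patients, $\ell=1,2$. Let $\widehat V_{r\ell}$ be the sandwich estimate of $V(P_r)$ from the corresponding *pilot* half. Its eigenvalues are truncated to a fixed interval in $(0,\infty)$ containing those of all $V(P)$, and it is set to $\mathbf I$ if undefined. Put
$$
\widehat{\mathcal J}=\sum_{r,\ell}m_{r\ell}\widehat V_{r\ell}^{[S_r]},\qquad
\widehat\beta=\widehat{\mathcal J}^{-1}\sum_{r,\ell}m_{r\ell}\widehat V_{r\ell}^{[S_r]}\widetilde\beta_{r\ell},\qquad
\widehat\delta=\widehat\delta^{\,\rm loc}+\widehat\lambda'(\widehat\beta-\widehat\beta_0^{\rm ML}).
$$
Here $\widehat\beta_r^{\rm ML}$ is the local MLE in region $r$, and $\widehat\lambda$ is the plug-in estimate from region 0 of $\lambda=V(P_0)^{-1}E(\phi_{P_0}\chi)$.

The sets $S_r$ need not be known if every non-null interaction has magnitude at least a known $\Delta>0$. In that case, let $S_r$ contain all null coordinates and replace it in the estimator by
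$$
\widehat S_r=\{j:|\widehat\beta^{\rm ML}_{rj}-\widehat\beta^{\rm ML}_{0j}|\le\Delta/2\}.
$$

**Theorem 2.** *Let $N=\sum_rn_r\to\infty$. The number of regions and their laws in $\mathcal P_K$ may vary with $N$. Suppose that the $S_r$ are given, or are selected as above with $\Delta$ fixed. There is a constant $C$, depending only on $K$, $p$ and (if used) $\Delta$, such that if $\min_rn_r\ge C\log N$, then*
$$
\mathcal J^{1/2}\{\widehat\beta-\beta(P_0)\}\rightsquigarrow N(0,\mathbf I),\qquad \mathcal J=\sum_rn_rV(P_r)^{[S_r]}.
$$
*Moreover, the bounded Lipschitz distance between the law of $\sqrt{n_0}(\widehat\delta-\delta)$ and $N(0,v)$ tends to zero, where*
$$
v=\operatorname{Var}(\chi)-\lambda'\{V(P_0)-n_0\mathcal J^{-1}\}\lambda\le\operatorname{Var}(\chi).
$$

When the working model is correct, $\mathcal J$ is the Fisher information for $\beta(P_0)$ in the oracle model, with the other parameters profiled out. The theorem thus gives an oracle property with exponentially many regions. The inequality $v\le\operatorname{Var}(\chi)$ holds under misspecification too, as usual for optimally weighted combinations.

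The last two theorems show that the logarithmic requirement has the right order. From now on, $n_1=\dots=n_k=n$.

**Theorem 3.** *Let $P^*$ satisfy Condition C, and let $\mathcal N_\eta\subset\mathcal C\subset\mathcal P_{3K}$. Let $S$ be a set of coordinates that includes treatment and excludes the intercept. Let $\mathcal R$ be the minimax mean squared error for $\tau(P_0)$ over all $P_0,\dots,P_k\in\mathcal C$ whose coefficients agree on $S$. There are constants $c,C>0$ such that, for all $n_0,k,n\ge1$,*
$$
c\min\Big\{\frac1{n_0},\ \frac1{kn}+e^{-Cn}\Big\}\le\mathcal R\le C\min\Big\{\frac1{n_0},\ \frac1{kn}+e^{-cn}\Big\}.
$$

With $n_0=n$ and $k\to\infty$, the pooled rate $1/(kn)$ is attained when $n$ exceeds a large multiple of $\log k$. It is unattainable when $n$ is below a small multiple.

The marginal effect $\delta$ depends on the covariate law in region 0, so borrowing affects the constant in its asymptotic risk. Let $\mathcal K_t$ contain all configurations with $P_0\in\mathcal N_{t/\sqrt{n_0}}$, $P_1,\dots,P_k\in\mathcal N_\eta$, and $\theta(P_r)=\theta(P_0)$ for every $r$. Let $k$ and $n$ depend on $n_0$, and define the local asymptotic risk of an estimator sequence $\check\delta$ by
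$$
\mathcal L(\check\delta)=\sup_{t,B>0}\ \limsup_{n_0\to\infty}\ \sup_{\mathcal K_t}E\min\{n_0(\check\delta-\delta)^2,B\}.
$$
The local GC estimator has risk $v^*=\operatorname{Var}_{P^*}(\chi)$.

**Theorem 4.** *Let $P^*$ satisfy Condition C and follow the logistic model.*

*(a) If $n=o(\log n_0)$, then $\mathcal L(\check\delta)\ge v^*$ for every estimator sequence, whatever the growth of $k$.*

*(b) If $n\ge C\log n_0$ for a sufficiently large constant $C$, and $kn/n_0\to\infty$, then some estimator sequence satisfies*
$$
\mathcal L(\check\delta)\le v^*-\frac{4\{\dot g(\mu_0^*)+\dot g(\mu_1^*)\}^2}{V(P^*)_{\tau\tau}}<v^*.
$$

In part (a), the analyst knows that all treatment and covariate coefficients are shared and may have unlimited external data. The local analysis is still asymptotically minimax.

## 3 Illustration

The obstruction in Theorem 1 does not come from small samples or misspecification alone. Let subscripts 1 and 2 denote two patients from the same region, and put $Z=(A,W')'$. For linear and log-linear working models, respectively, the population score equations imply
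$$
E\big[(Z_1-Z_2)\{Y_1-Y_2-(Z_1-Z_2)'\theta\}\big]=0,\qquad
E\big\{Y_1(Z_1-Z_2)e^{Z_2'\theta}\big\}=0 .
$$
Both identities are free of the intercept and hold under misspecification. For a logistic model without covariates, the Mantel–Haenszel identity plays the same role:
$$
E\big[A_1(1-A_2)\{Y_1(1-Y_2)-e^\tau(1-Y_1)Y_2\}\big]=0.
$$
Under Condition C, Theorem 1 rules out any identity of this kind that identifies $\theta$, however many patients it involves.

The requirement $\tau^*\ne0$ cannot be dropped. Randomization gives $\mu_a=E\,h(\alpha+\tau a+\gamma'W)$, so $\tau$ has the sign of $E\{(2A-1)Y\}$. The sign of a shared treatment coefficient is therefore identified with one patient per region. This agrees with the robustness of tests of no treatment effect (Rosenblum and van der Laan, 2009). It is the magnitude that cannot be recovered.

## 4 Discussion

With few large regions, the oracle theory of Zhang et al. (2026) needs no correct model. With many small regions and a logistic working model, that robustness has a cost. The regional sample size needed for the pooled rate rises from two patients to the order of $\log k$. The cost is nevertheless modest compared with the polynomial growth that a bias correction of fixed order generally requires.

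Several questions remain. The constants in the two exponents of Theorem 3 do not match, so we have found the order of the threshold but not a numerical rule for trial design. The lower bounds concern the worst case over a neighborhood, and a particular trial may be more favorable. The selection step assumes a fixed separation and does not cover small nonzero interactions. Finally, the estimator uses U-statistics of high order, and we have not studied it numerically.

## Appendix: Proofs

Constants may change from line to line and never depend on $n$, $k$ or $M$.

For $P\in\mathcal P_K$, the expected negative log-likelihood at $\beta$ is at least $K^{-1}E|X'\beta|\ge c|\beta|$, and it equals $\log2$ at zero. It is strictly convex. Hence $\beta(P)$ exists, is unique and is uniformly bounded. The eigenvalues of $H(P)$ and $V(P)$ are uniformly bounded above and away from zero.

### Proof of Theorem 1

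**Step 1: a quadratic curve on which only the intercept moves.** Put
$$
o_a(w)=\exp\{x(a,w)'\beta^*\},\qquad \zeta(a,w)=P^*(Y=1\mid a,w)-h\{x(a,w)'\beta^*\}.
$$
Let $Q_u$ have the following density with respect to the product of counting measure in $y$, Bernoulli$(1/2)$ in $a$, and $F^*$ in $w$:
$$
p_u(y,a,w)=\frac{(uo_a)^y(1+uo_{1-a})}{(1+o_0)(1+o_1)}+(2y-1)\zeta(a,w).
$$
Then $Q_1=P^*$, the measure $Q_u$ is a polynomial of degree at most two in $u$, and $\sum_yp_u$ does not depend on $a$. Also,
$$
\int\psi_{(\alpha^*+\log u,\ \theta^*)}\,dQ_u=0. \tag{A.1}
$$
Indeed, the first term of $p_u$ has odds $uo_a$ and contributes zero. The second contributes $E_{P^*}(X\zeta)=0$.

Fix $0<\rho\le\min(1/2,|\tau^*|/8)$ so small that $|p_u/p_1-1|\le\eta/8$ whenever $|u-1|\le\rho$.

**Step 2: interlacing quadrature nodes.** Put $q=2n+1$ and $L=Mq$. For $m=1,\dots,M$ and $j=0,\dots,q-1$, let
$$
u_{mj}=1+\rho\cos\Big\{\frac{(2m-1)\pi}{2L}+\frac{2\pi j}{q}\Big\}.
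$$
For every polynomial $\pi_0$ of degree at most $2n$,
$$
\frac1q\sum_j\pi_0(u_{mj})=\frac1{2\pi}\int_0^{2\pi}\pi_0(1+\rho\cos\omega)\,d\omega, \tag{A.2}
$$
and the right side does not depend on $m$.

The angles are distinct points of $(0,2\pi)$. No two sum to $2\pi$, because $4M$ does not divide $2(m+m'-1)$. The cosines are therefore the $L$ distinct zeros of the Chebyshev polynomial of degree $L$.

Relabel the nodes $u_1,\dots,u_L$, let $m(i)$ be the family of node $i$, and put $t_i=\log u_i$. Then $|t_i|\le|\tau^*|/4$. The Chebyshev polynomial has leading coefficient $2^{L-1}$, and its derivative has modulus at least one at each zero. Since $u_i\le3/2$,
$$
\prod_{j\ne i}|t_i-t_j|\ge(\rho/3)^{L-1}. \tag{A.3}
$$

**Step 3: quantitative linear independence.** Put
$$
\Phi(w,\beta)=\tfrac12\sum_ax(a,w)h\{x(a,w)'\beta\},\qquad \beta_i^\circ=(\alpha^*+t_i,\theta^*).
$$
We claim that, for all real vectors $\xi_1,\dots,\xi_L$, with $\|\xi\|=\sum_i|\xi_i|$,
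$$
\|\xi\|\le e^{C_1L}\int|f|\,dF_\circ,\qquad f(w)=\sum_i\xi_i'\Phi(w,\beta_i^\circ). \tag{A.4}
$$

Fix $w_{-1}=(w_2,\dots,w_p)$ and use $z=\alpha^*+\gamma^{*\prime}w$ as the variable in place of $w_1$. This is possible because $\gamma_1^*\ne0$. Then
$$
f=\tfrac12\sum_{i,a}l_{ia}(z)\,h(z+t_i+\tau^*a),
$$
where $l_{ia}(z)=\xi_i'x(a,w)$ is affine in $z$, with coefficients bounded by $C\|\xi\|$.

In the strip $|\operatorname{Im}z|<2\pi$, the function $f$ is meromorphic, with possible simple poles at $z_{ia}^\pm=-t_i-\tau^*a\pm\pi\sqrt{-1}$. These points lie on the four disjoint segments
$$
-\tau^*a+[-|\tau^*|/4,\ |\tau^*|/4]\pm\pi\sqrt{-1},\qquad a=0,1.
$$
Let $\Omega$ be a large fixed open rectangle in the strip, with small closed neighborhoods of the four segments removed. It is connected, and $|f|\le C\|\xi\|$ on it. Choose a fixed contour $\Gamma_a^\pm\subset\Omega$ around each segment, enclosing none of the others. Let $\Gamma$ be their union.

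We use the two-constants theorem (Ransford, 1995, Chapter 4) in the following form. Given a domain $\Omega$, a segment $I\subset\Omega$ and a compact set $\Gamma\subset\Omega$, there is $\kappa\in(0,1)$ such that every bounded holomorphic $f$ satisfies
$$
\sup_\Gamma|f|\le(\sup_I|f|)^\kappa(\sup_\Omega|f|)^{1-\kappa}.
$$
As $w_1$ ranges over its interval, $z$ ranges over a real interval of fixed length that stays in a bounded set as $w_{-1}$ varies. This interval always contains one of finitely many fixed segments $I$, so $\kappa$ can be chosen uniformly. On it, $|f|+|f'|\le C\|\xi\|$, which implies $\sup|f|\le C(\|\xi\|\int|f|\,dw_1)^{1/2}$. Consequently,
$$
\sup_\Gamma|f|\le C\Big(\int|f|\,dw_1\Big)^{\kappa/2}\|\xi\|^{1-\kappa/2}. \tag{A.5}
$$

Integrate $f(z)\prod_{j\ne i}(z-z_{ja}^\pm)$ around $\Gamma_a^\pm$. Only the pole at $z_{ia}^\pm$ remains, and $h$ has residue one at each of its poles. By (A.3),
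$$
|l_{ia}(z_{ia}^\pm)|\le e^{CL}\sup_\Gamma|f|.
$$
The two points $z_{ia}^\pm$ are bounded and lie $2\pi$ apart. The same bound, with a larger constant, therefore holds for the affine function $l_{ia}$ throughout the real interval.

Now apply (A.5), integrate over $F_\circ$, and use Jensen's inequality. This gives
$$
\sum_a\int|\xi_i'x(a,w)|\,dF_\circ\le e^{CL}\Big(\int|f|\,dF_\circ\Big)^{\kappa/2}\|\xi\|^{1-\kappa/2}.
$$
By Condition C, the left side is a norm in $\xi_i$, so it is at least $c|\xi_i|$. Summing over $i$ and rearranging proves (A.4).

**Step 4: one perturbation for all nodes.** Let $\varepsilon=\max_m|\theta_m-\theta^*|$ and $\beta_i=(\alpha^*+t_i,\theta_{m(i)})$. By (A.1), the vectors $s_i=\int\psi_{\beta_i}\,dQ_{u_i}$ satisfy $|s_i|\le C\varepsilon$. Also $|\Phi(w,\beta_i)-\Phi(w,\beta_i^\circ)|\le C\varepsilon$.

Since $L\le3Mn$, we can make $e^{C_1L}\varepsilon$ as small as we wish by increasing the constant in the theorem. Then (A.4) remains true with $\beta_i$ in place of $\beta_i^\circ$ and an extra factor of two. The linear functional
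$$
\sum_i\xi_i'\Phi(\cdot,\beta_i)\longmapsto\sum_i\xi_i's_i
$$
is therefore well defined on a subspace of $L^1(F_\circ)$, with norm at most $Ce^{C_1L}\varepsilon$. The Hahn–Banach theorem gives a function $b$ such that
$$
\|b\|_\infty\le Ce^{C_1L}\varepsilon,\qquad \int\Phi(w,\beta_i)b(w)\,dF_\circ(w)=s_i\quad(i=1,\dots,L).
$$

Let $D$ be the signed measure that puts mass $\tfrac12b(w)F_\circ(dw)$ on $y=0$ for each value of $a$. Then $\int\psi_{\beta_i}\,dD=-s_i$. By Condition C and the lower bound on $P^*(Y=0\mid A,W)$,
$$
|dD/dP^*|\le C\|b\|_\infty\le\eta/8.
$$
Let $Z_i$ be the total mass of $Q_{u_i}+D$, and put $P^{(i)}=(Q_{u_i}+D)/Z_i$. This is a randomized probability law in $\mathcal N_\eta$. Its score vanishes at $\beta_i$, so $\theta(P^{(i)})=\theta_{m(i)}$.

**Step 5: matching the mixtures.** The measure $(Q_u+D)^{\otimes n}$ is a polynomial of degree at most $2n$ in $u$. By (A.2),
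$$
\sum_{i:\,m(i)=m}Z_i^n\,(P^{(i)})^{\otimes n}
$$
does not depend on $m$, and hence neither does its total mass. Take $\Pi_m$ to have weights proportional to $Z_i^n$ on family $m$. This proves the theorem.

If $P^*$ follows the logistic model, then $\zeta=0$. In that case $P^{(i)}(Y=1\mid a,w)$ differs from $h\{x(a,w)'\beta_i\}$ by at most $Ce^{C_1L}\varepsilon$. This can be made arbitrarily small while keeping $\varepsilon>0$. ∎

### Proof of Lemma 1

Choose a bounded convex complex neighborhood $U$ of a closed real ball containing all $\beta(P)$, so thin that $|\operatorname{Im}X'\beta|\le1$ on $U$. Let $\mathcal B$ be the Banach space of bounded holomorphic maps $U\to\mathbb C^{p+2}$, with the supremum norm.

The score functions are uniformly bounded and Lipschitz on $U$. A finite net and Hoeffding's inequality give, for every fixed $t>0$,
$$
P(\|\widehat f-f_P\|\ge t)\le C_te^{-c_tm}. \tag{A.6}
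$$

The derivative of $f_P$ at $\beta(P)$ is $-H(P)$. By Cauchy's estimates there is $s>0$, uniform over $\mathcal P_K$, with the following property. Whenever $\|f-f_P\|<8s$, the map $\beta\mapsto\beta+H(P)^{-1}f(\beta)$ is a contraction of a closed complex ball of fixed radius around $\beta(P)$. Its fixed point $T(f)$ is a zero of $f$. As a uniform limit of iterates, $T$ is holomorphic in $f$, and
$$
|T(f)-\beta(P)|\le C\|f-f_P\|,\qquad DT(f_P)[f]=H(P)^{-1}f\{\beta(P)\}. \tag{A.7}
$$

If $\widehat f$ is not within distance $s$ of some $f_{P'}$ with $P'\in\mathcal P_K$, set $\widetilde\beta=0$. Otherwise $T$ is holomorphic and bounded by $C$ on the ball of radius $7s$ around $\widehat f$. The value $T(\widehat f)$ is a real zero with nonsingular derivative, so by concavity it is the unique pilot MLE. By the implicit function theorem, the Taylor polynomial $T_J$ at $\widehat f$ does not depend on the choice of $P'$.

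Let $f_1,\dots,f_m$ be the score functions of the other half. Define $\widetilde\beta$ as the unique symmetric function of $f_1,\dots,f_m$ that is affine in each argument and equals $T_J(f)$ when all arguments equal $f$. Explicitly, expand $T_J$ about any point $f_\circ$, and average its symmetric $l$-linear term over the $l$-tuples $(f_{i_1}-f_\circ,\dots,f_{i_l}-f_\circ)$ with distinct indices.

Polarization bounds a symmetric $l$-linear form by $e^l$ times the norm of its diagonal. Taking $f_\circ=\widehat f$ and using Cauchy's estimates, we obtain $|\widetilde\beta|\le C^{J+1}$ in all cases.

Let $G=\{\|\widehat f-f_P\|<s\}$, and condition on a pilot sample in $G$. The ball of radius $2s$ around $f_P$ lies within $3s$ of $\widehat f$, so $|T_J-T|\le C2^{-J}$ on it. Expand $T_J$ about $f_\circ=f_P$, and call the symmetric forms $B_l$. Cauchy's estimates give
$$
\|B_l\|\le C(e/2s)^l,\qquad |B_0-\beta(P)|+\|B_1-DT(f_P)\|\le C2^{-J}.
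$$
The term of order $l\ge1$ in $\widetilde\beta$ is a completely degenerate U-statistic in the bounded, centered variables $f_i-f_P$. These terms are mutually orthogonal, and the $l$th has second moment at most
$$
C_2^l\Big/\binom ml\le(C_2l/m)^l.
$$
If $c_0\le1/(2C_2)$, the terms with $l\ge2$ contribute at most
$$
\sum_{l\ge2}(C_2l/m)^2\,2^{2-l}\le C/m^2.
$$
By (A.7), $DT(f_P)[f_i-f_P]=\phi_P(O_i)$. The conditional bounds follow.

Finally, decrease $c_0$ so that $C^{2J+2}P(G^c)$ is exponentially small in $m$, which is possible by (A.6). The unconditional bounds follow. ∎

### Proof of Theorem 2

By (A.6) and (A.7), each local MLE is within less than $\Delta/4$ of its target, except with probability $Ce^{-cn_r}$. For a large enough constant in the theorem, a union bound shows that $\widehat S_r=S_r$ for all $r$ with probability tending to one. It therefore suffices to treat given sets $S_r$. Likewise, all the events $G_{r\ell}$ of Lemma 1 hold with probability tending to one.

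Put $N_j=\sum_{r:\,j\in S_r}n_r$ and $\Lambda=\operatorname{diag}(N_j)$. Then $N_j\ge n_0$ and $c\Lambda\preceq\mathcal J\preceq C\Lambda$. Write $\Omega_r=V(P_r)^{[S_r]}$ and $\widehat\Omega_{r\ell}=\widehat V_{r\ell}^{[S_r]}$. The sandwich estimates are bounded and uniformly consistent, so $\max_{r,\ell}E\|\widehat\Omega_{r\ell}-\Omega_r\|^2\to0$. Entry by entry, it follows that
$$
\Lambda^{-1/2}(\widehat{\mathcal J}-\mathcal J)\Lambda^{-1/2}=o_p(1). \tag{A.8}
$$

Since $\widehat\Omega_{r\ell}\{\beta(P_r)-\beta(P_0)\}=0$, we have $\widehat\beta-\beta(P_0)=\widehat{\mathcal J}^{-1}\widehat\Psi$. We compare $\widehat\Psi$ with $\Psi$, where
$$
\widehat\Psi=\sum_{r,\ell}m_{r\ell}\widehat\Omega_{r\ell}\{\widetilde\beta_{r\ell}-\beta(P_r)\},\qquad
\Psi=\sum_r\Omega_r\sum_{i=1}^{n_r}\phi_{P_r}(O_{ri}).
$$
Fix $\ell$ and a coordinate $j$, and multiply each region's contribution to $\widehat\Psi-\Psi$ by $I(G_{r\ell})$. Given the pilot halves, these contributions are independent. By Lemma 1, their sum has conditional mean of modulus at most $C\sum_rm_{r\ell}e^{-cm_{r\ell}}=o(1)$. Its expected conditional variance is at most
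$$
C\sum_{r:\,j\in S_r}\big\{m_{r\ell}E\|\widehat\Omega_{r\ell}-\Omega_r\|^2+1\big\}=o(N_j).
$$
Together with (A.8), this gives
$$
\Lambda^{1/2}\{\widehat\beta-\beta(P_0)-\mathcal J^{-1}\Psi\}=o_p(1).
$$
The summands of $\Psi$ are independent, centered and bounded. Also $\operatorname{Var}(\Psi)=\mathcal J$, because $\Omega_rV(P_r)\Omega_r=\Omega_r$. Lindeberg's theorem proves the first assertion.

The usual linear expansions of $\widehat\delta^{\,\rm loc}$ and $\widehat\beta_0^{\rm ML}$, and the consistency of $\widehat\lambda$, hold uniformly over $\mathcal P_K$ because the estimating functions are smooth and bounded. Hence
$$
\sqrt{n_0}(\widehat\delta-\delta)=n_0^{-1/2}\sum_{i=1}^{n_0}(\chi-\lambda'\phi_{P_0})(O_{0i})+\sqrt{n_0}\,\lambda'\mathcal J^{-1}\Psi+o_p(1).
$$
By the definition of $\lambda$, the two leading terms are uncorrelated, and their variances sum to $v$. Each patient's contribution is $O(n_0^{-1/2})$, so the normal approximation follows. Finally, $\mathcal J\succeq n_0V(P_0)^{-1}$ gives $v\le\operatorname{Var}(\chi)$. ∎

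### Proof of Theorem 3

For the upper bound, use either the treatment coordinate of $\widetilde\beta$ from region 0 or its average over the other regions. Lemma 1 bounds the two risks by $C/n_0$ and $C\{1/(kn)+e^{-cn}\}$, respectively. If the relevant sample size is one, use a constant estimator.

For the lower bound, let $\beta^\varepsilon$ be $\beta^*$ with $\tau^*$ increased by $\varepsilon$. Let $P^\varepsilon$ be the randomized law with covariate law $F^*$ and
$$
P^\varepsilon(Y=1\mid A,W)=h(X'\beta^\varepsilon)+\zeta(A,W).
$$
For small $\varepsilon$, this law belongs to $\mathcal N_\eta$ and has coefficient $\beta^\varepsilon$. Its Kullback–Leibler divergence from $P^*$ is at most $C\varepsilon^2$. We apply Le Cam's two-point method twice.

First, compare $P^*$ in all regions with $P^\varepsilon$ in all regions, taking $\varepsilon=c(n_0+kn)^{-1/2}$. This gives $\mathcal R\ge c/(n_0+kn)$.

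Second, take $\varepsilon=c\min\{n_0^{-1/2},e^{-2Cn}\}$, with $C$ from Theorem 1. Give region 0 the law $P^*$ or $P^\varepsilon$. Draw the other regional laws independently from the corresponding prior of Theorem 1 with $M=2$. All resulting configurations are allowed, and the data outside region 0 have the same law under both hypotheses. Hence $\mathcal R\ge c\varepsilon^2$.

Averaging the two bounds and renaming constants proves the result. ∎

### Proof of Theorem 4

(a) Let $\chi^*$ denote $\chi$ at $P^*$, and consider the laws
$$
dP_{0,s}=(1+s\chi^*/\sqrt{n_0})\,dP^*.
$$
The function $\chi^*$ is bounded, and $E(\chi^*\mid A,W)$ depends only on $W$. These laws are therefore randomized. This submodel is differentiable in quadratic mean with information $v^*$. Since $\mu_a=2E\{I(A=a)Y\}$, direct differentiation gives
$$
\delta(P_{0,s})=\delta(P^*)+sv^*/\sqrt{n_0}+o(n_0^{-1/2}).
$$

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) therefore applies. It states here that every possibly randomized estimator based on region 0 satisfies
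$$
\sup_{\mathcal S\text{ finite}}\ \liminf_{n_0\to\infty}\ \max_{s\in\mathcal S}E_s\min\{n_0(\check\delta-\delta)^2,B\}\ge E\min(v^*\mathsf Z^2,B),
\qquad \mathsf Z\sim N(0,1).
$$

Fix a finite set $\mathcal S$ of size $M\ge2$. By (A.7), $|\theta(P_{0,s})-\theta^*|=O(n_0^{-1/2})$ on $\mathcal S$. Because $n=o(\log n_0)$, this is eventually below $e^{-CMn}$. For each $s$, draw $P_1,\dots,P_k$ independently from the prior of Theorem 1 associated with $\theta(P_{0,s})$.

All resulting configurations belong to $\mathcal K_t$ for a fixed $t$. The data outside region 0 are independent of the local data, and their law does not depend on $s$. They act only as auxiliary randomization. The displayed bound thus applies to estimators that use the whole trial. Letting $B\to\infty$ proves (a).

(b) Discard data if necessary so that $k\le n_0$ and $n\le n_0^2$. We still have $kn/n_0\to\infty$, and now $\log N=O(\log n_0)$. Apply Theorem 2 on $\mathcal P_{3K}$, with $S_r$ consisting of the treatment coordinate for every $r\ge1$.

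Along any sequence in $\mathcal K_t$, we have $P_0\to P^*$ in total variation. With $V=V(P^*)$,
$$
n_0\mathcal J^{-1}\to V-V_{\cdot\tau}V_{\tau\cdot}/V_{\tau\tau}.
$$
Hence $v\to v^*-\sigma_\tau^2/V_{\tau\tau}$, where $\sigma=E_{P^*}(\phi_{P^*}\chi^*)$.

To compute $\sigma$, write $2(2A-1)\dot g(\mu_A^*)=X'\omega$. The treatment coordinate of $\omega$ is $2\{\dot g(\mu_0^*)+\dot g(\mu_1^*)\}$. Because the model is correct at $P^*$,
$$
\sigma=H(P^*)^{-1}E\big[XX'\{Y-h(X'\beta^*)\}^2\big]\omega=\omega .
$$
The truncated loss is bounded and Lipschitz, so the normal approximation in Theorem 2 gives (b). ∎
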